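# Tight Error Bounds for Centroid Sketches: Streaming Decision-Tree Histograms and the t-Digest

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming decision-tree learners and quantile estimators often summarize a feature by a short list of weighted centroids, fusing neighbors when memory runs out. The two standard rules, the **streaming histogram** of Ben-Haim and Tom-Tov and the **t-digest**, have long been used without proven error bounds. We prove such bounds for every data order. For a histogram with $K$ bins on data of range $R$, the worst-case $p$-Wasserstein error is $\Theta(R\min\{1,(\sqrt{ps}+p)/K\})$, where $s$ is the Strahler number of the schedule that merges the workers' histograms. We also determine its rank error, which removes the assumption of exact histograms from the analysis of split selection in streaming parallel decision trees. For a t-digest with $O(K)$ centroids on one stream from $\{0,\dots,U\}$, we prove normalized rank error $O(\log U/K)$. This matches the guarantee of the q-digest and is tight for the uniform scale function. The proofs run the sketch backward in time, where its centroids become martingales that cannot cross.

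## 1 Introduction

A decision-tree learner needs the number of examples of each class on either side of a candidate threshold. When the data are streamed or spread over many machines, these counts come from a small sketch. The streaming parallel decision tree (SPDT) of Ben-Haim and Tom-Tov [1] keeps $K$ weighted centroids per feature and class, and repeatedly replaces the closest two by their weighted mean. The t-digest [2] also fuses neighboring centroids, but limits their weights instead of their distances. These sketches have been adopted in systems such as Hive, Druid and Elasticsearch.

Their accuracy has remained an open problem. The analysis of split quality in [1] assumes that histogram queries are answered exactly. For the t-digest, the known worst-case result is negative [3].

A small example shows the difficulty. Insert $0$ and $64$ and fuse them into a centroid at $32$. Next insert and fuse $0$ and $16$, and then $0$ and $4$. Every fusion joins two neighbors. Yet half of the data equal $0$, and the sketch has no mass below $2$. The points behind different centroids can thus interleave, and a point may take part in arbitrarily many fusions. Adding up the errors of individual fusions does not give a useful bound.

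Our analysis uses the order of the centroids. Pick a random member of each centroid and trace it backward through the fusions. Its position is a martingale. Since only neighbors are fused, these martingales keep their order for as long as they coexist. This limits both how far a member can be from its centroid and how many members can lie across a threshold.

Our contributions are:

- We determine the worst-case Wasserstein error of the streaming histogram, up to universal constants, for every $p$ and every merge schedule. Merging $m$ workers one at a time costs a constant factor. A balanced merge tree can cost a factor $\sqrt{\log m}$.
- We prove a tight bound on its rank error, and deduce that SPDT selects nearly optimal Gini splits with a number of bins independent of the sample size.
- We prove that the rank error of the t-digest is logarithmic in the size of the universe, with a matching lower bound for the uniform scale function on one stream.

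## 2 Related Work

**Centroid sketches.** The streaming histogram adapts the online agglomerative clustering rule of Guedalia et al. [4]. Ackerman and Dasgupta [5] study when related incremental rules recover well-separated clusters. Evidence for the accuracy of the histogram has been experimental [1, 6]. Trinh et al. [7] use the same rule to cap particle sets and state a single-stream $W_1$ bound of $O(R/K)$. They obtain it by summing weight times gap over all fusions. Even after division by the stream length $n$, that sum grows linearly in $n$ when one centroid keeps absorbing points at a fixed distance. Theorem 5.4 proves their bound as a special case. Cormode et al. [3] construct inputs on which the t-digest has very large rank error, using values spread over very many scales. Theorem 5.7 shows that many scales are necessary.

**Quantile sketches with guarantees.** Other data structures were designed with worst-case rank guarantees. These include the Greenwald–Khanna summary [8], the q-digest [9], the KLL sketch [10], the optimal deterministic sketch of Gupta et al. [11], and mergeable summaries [12, 13]. The q-digest has error $O(\log U/K)$ with $K$ counters. SplineSketch [14] was proposed as an alternative to the t-digest with a guarantee that depends on the aspect ratio of the data. Our results concern the two existing algorithms, without modification.

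**Martingale inequalities.** Our crossing inequality uses a separately concave potential, in the manner of Burkholder [15]. We pass from variances to exponential moments by the classical energy inequality [16], which we reprove in the form needed. The Strahler number is the classical measure of the registers needed to evaluate a tree [17].

## 3 Setting

**Fusion processes.** An *atom* is a position $x\in\mathbb R$ with a weight $w>0$. A *fusion process* maintains an initially empty list of atoms, sorted by position. At each of finitely many times it performs one of two operations:

- It *inserts* an atom.
- It *fuses* two consecutive atoms $(x,w)$ and $(x',w')$, putting $\bigl(\frac{wx+w'x'}{w+w'},\,w+w'\bigr)$ in their place. The *gap* of this fusion is $|x-x'|$.

The *members* of an atom are the inserted atoms from which it was built. A *random member* is drawn with probability proportional to weight, so its expected position is the position of the atom. Arithmetic is exact throughout.

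**Merge schedules.** A *schedule* is a finite rooted tree in which every internal node has at least two children. Each leaf holds a *shard*, which is a nonempty sequence of data points. A leaf inserts its points with unit weight and fuses atoms as it goes. An internal node interleaves its children's lists into one sorted list and then fuses atoms. The list at the root is the *sketch*.

A leaf has *order* one. An internal node has the largest order among its children, plus one if at least two children attain it. The *Strahler number* $s$ is the order of the root. A single stream has $s=1$, and merging several shards one at a time gives $s=2$. With $m$ shards we always have $s\le1+\log_2m$, with equality for a complete binary tree.

**Error measures.** The data $z_1,\dots,z_n$ lie in an interval of length $R>0$. For a sketch with atoms $(x_j,w_j)$, write

$$
\mu=\frac1n\sum_i\delta_{z_i},\qquad \widehat\mu=\frac1n\sum_jw_j\delta_{x_j},\qquad N(t)=\#\{i:z_i\le t\},\qquad \widehat N(t)=\sum_{x_j\le t}w_j .
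$$

We bound the Wasserstein distances $W_p(\mu,\widehat\mu)$ and the error in $N$. The *concentration* $\omega(u)$ is the largest $\mu$-mass of a closed interval of length $u$.

## 4 Algorithms

### 4.1 The Streaming Histogram

Fix $K\ge2$. After each insertion at a leaf, and after interleaving at an internal node, the histogram fuses all atoms at equal positions. It then fuses a closest pair until at most $K$ atoms remain.

A *gap bound* is a number $g>0$ that bounds the gap of every fusion. Among $K+1$ atoms, some two are within distance $R/K$. Hence $g=R/K$ is always a gap bound.

Count queries are answered by interpolation. We let $\widetilde N$ be any continuous nondecreasing function from $0$ to $n$ with $\widetilde N(x_j)=w_1+\dots+w_{j-1}+w_j/2$. This includes the trapezoidal rule of [1], and it implies $|\widetilde N-\widehat N|\le\max_jw_j/2$.

### 4.2 The t-Digest

The merging t-digest buffers incoming points and periodically sweeps through the sorted list. It permits a fusion when the resulting atom occupies a range $[q,q']$ of normalized ranks with $k(q')-k(q)\le1$, where $k$ is its scale function. If the slope of $k$ is always at least $1/\varepsilon$, then

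$$
\text{each fusion creates an atom with at most an }\varepsilon\text{ fraction of the weight in its list.}\tag{1}
$$

For the standard choice $k(q)=\frac K{2\pi}\arcsin(2q-1)$, this holds with $\varepsilon=\pi/K$, and the digest has $O(K)$ atoms. Our upper bound uses only (1).

Our lower bound concerns the *uniform t-digest*, with $k(q)=q/\varepsilon$. It places new points after existing atoms of equal position, and sweeps from left to right after every $b$ insertions. The current atom absorbs the next one whenever (1) permits. Otherwise the next atom becomes current.

### 4.3 Split Selection

Consider a tree node with $n$ examples, $d$ features and vector of class counts $\mathbf n\in\mathbb R^c$. A split that sends class counts $a$ to the left has Gini gain

$$
G(a)=\frac{Q(a)+Q(\mathbf n-a)-Q(\mathbf n)}n,\qquad Q(a)=\frac{\|a\|_2^2}{\|a\|_1},\qquad Q(0)=0 .
$$

SPDT builds a histogram for each feature $i$ and class $y$, with interpolated counts $\widetilde N_{i,y}$. It merges these over the classes to obtain $\widetilde N_i$. Given $B\ge2$, it takes candidate thresholds $t_{ij}$ with $\widetilde N_i(t_{ij})=jn/B$ for $1\le j<B$. It selects a candidate that maximizes $G\bigl((\widetilde N_{i,y}(t_{ij}))_y\bigr)$.

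## 5 Theoretical Analysis

The analysis has three steps: (i) two inequalities for arbitrary fusion processes; (ii) an induction over the merge schedule for each sketch; (iii) a reduction from split quality to rank error. Appendix A proves step (i). Appendices B and C prove step (ii) and the lower bounds. Appendix D proves step (iii).

### 5.1 Backward Paths

Let $A^1,\dots,A^m$ be distinct atoms present at time $T$, in list order. Draw independent random members $a^j$ of $A^j$, with positions $Z^j$.

For $0\le k\le T$, call path $j$ *alive* at step $k$ if $a^j$ was inserted by time $T-k$. In that case, let $A^j_k$ be the atom containing $a^j$ at time $T-k$. Otherwise the path is *dead*, and $A^j_k=a^j$. Let $X^j_k$ be the position of $A^j_k$, and let $\mathcal F_k$ be generated by all $A^j_i$ with $i\le k$.

**Lemma 5.1 (Non-crossing martingales).**

(a) Given $\mathcal F_k$, the $a^j$ are independent random members of the $A^j_k$. In particular, $X^j_k=\mathbb E[Z^j\mid\mathcal F_k]$.

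(b) From step $k$ to step $k+1$ at most one path changes. The $\sigma$-field $\mathcal F_k$ determines which one, and whether it moves or dies. A dying path keeps its position. A moving path stays alive and jumps by at most the gap of the fusion being undone.

(c) If $i<j$ and both paths are alive at step $k$, then $X^i_k\le X^j_k$.

The first consequence is that fusion errors do not accumulate.

**Lemma 5.2 (Variance inequality).** Suppose every fusion has gap at most $g$. If an atom has position $x$ and its random member has position $Z$, then

$$
\mathbb E(Z-x)^2\le(1+\sqrt2)^2g^2,\qquad \mathbb Ee^{\theta(Z-x)}\le e^{24\theta^2g^2}\quad\text{for }|\theta|\le\frac1{7g}.
$$

The second consequence needs no restriction on gaps or weights.

**Lemma 5.3 (Crossing inequality).** If $A^1,\dots,A^m$ have positions $t<x_1\le\dots\le x_m$, then

$$
\sum_{j=1}^m\mathbb P(Z^j\le t)\le1+\sum_{j=1}^{m-1}\frac{x_{j+1}-x_j}{x_{j+1}-t}\le1+\ln\frac{x_m-t}{x_1-t}.
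$$

The first inequality is sharp. To see this, build the atoms from right to left, as in the introduction. Form $A^j$ from suitable weights at $t$ and $x_{j+1}$, and let $x_{m+1}\to\infty$.

### 5.2 Accuracy of the Streaming Histogram

**Theorem 5.4 (Wasserstein error).** Run the streaming histogram on any input and any schedule with Strahler number $s$. For every gap bound $g$ and every $p\in[1,\infty)$,

$$
W_2(\mu,\widehat\mu)\le(1+\sqrt2)\,g\sqrt s,\qquad W_p(\mu,\widehat\mu)\le9g\max\{p,\sqrt{ps}\}.
$$

Moreover, for every schedule, every $K\ge2$ and every $p\in[1,\infty)$,

$$
\sup_{\text{inputs in }[0,R]}W_p(\mu,\widehat\mu)=\Theta\!\left(R\min\Bigl\{1,\frac{\sqrt{ps}+p}K\Bigr\}\right),
$$

with universal constants.

**Remark 5.5 (Outliers).** If $\lceil K/2\rceil$ closed intervals of length $\ell>0$ cover the data, then $\ell$ is a gap bound (Appendix B.1). Thus up to $K/4$ arbitrary outliers can be left out of the range, at the cost of a factor four in $g$.

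**Theorem 5.6 (Rank error).** In the setting of Theorem 5.4,

$$
\sup_t|\widetilde N(t)-N(t)|\le60\sqrt s\,\omega(g)\,n .
$$

Conversely, fix any schedule with $s\le K$ and any $\omega_0\in[1/K,1/\sqrt s]$. There are two inputs in $[0,R]$ with $\omega(R/K)\le30\omega_0$ that produce the same histogram, although their counts differ by at least $\sqrt s\,\omega_0n/96$ at some threshold.

The lower bound therefore applies to every method of answering queries from the histogram.

### 5.3 Accuracy of the t-Digest

**Theorem 5.7 (Rank error of the t-digest).** Suppose (1) holds, on any input and any schedule with Strahler number $s$. For all $t\in\mathbb R$ and $u\in(0,R]$,

$$
N(t-u)-E\le\widehat N(t)\le N(t+u)+E,\qquad E=s\varepsilon n\Bigl(1+\ln\frac{sR}u\Bigr).\tag{2}
$$

In particular, for data in $\{0,\dots,U\}$ and every integer $t$,

$$
\bigl|\widehat N(t+\tfrac12)-N(t)\bigr|\le s\varepsilon n\,\bigl(1+\ln(2sU)\bigr).\tag{3}
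$$

Conversely, let $\varepsilon\le1/30$ and $U\ge4$. For every buffer size, there are arbitrarily long single streams in $\{0,\dots,U\}$ on which the uniform t-digest satisfies

$$
N(0)-\widehat N(\tfrac12)\ge\frac{\varepsilon n}4\min\Bigl\{\Bigl\lfloor\frac1{30\varepsilon}\Bigr\rfloor,\lfloor\log_4U\rfloor\Bigr\}.
$$

For real data, (2) gives normalized rank error at most $\omega(u)+E/n$ for every $u\in(0,R]$. Suppose, for example, that the data are sampled from a density bounded by $M$ on $[0,R]$, and are streamed in any order. Up to sampling error, our bounds are $O(MR/K)$ for the histogram and $O(\log(MRK)/K)$ for the t-digest.

### 5.4 From Sketches to Decision Trees

Suppose all histograms at a tree node are built by schedules with Strahler number at most $s$. If the master merges the workers one at a time, and then the classes one at a time, we may take $s=3$. Let $g_i$ be a common gap bound for the histograms of feature $i$, and set

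$$
\omega_*=\max_i\frac1n\sum_y\ \max_{|I|=g_i}\#\{\text{examples of class }y\text{ with feature }i\text{ in }I\},
$$

where $I$ ranges over closed intervals.

**Theorem 5.8 (Split quality).** The true Gini gain of the split selected by SPDT is within $360\sqrt s\,\omega_*+2/B$ of the largest gain over all features and thresholds.

**Corollary 5.9 (A full level of the tree).** Draw $n\ge2$ i.i.d. examples whose class-conditional densities on $[0,1]^d$ are at most $M$. With probability at least $1-\zeta$, the following holds for all trees, orderings and shardings. If SPDT splits each of the $m$ current leaves, then the resulting training Gini impurity exceeds that of the optimal splits of those leaves by at most

$$
C\sqrt s\left(\frac MK+\frac{mc\,\bigl(d\ln n+\ln(c/\zeta)\bigr)}n\right)+\frac2B,
$$

where $C$ is a universal constant.

## 6 Discussion

Fusing only neighbors is enough to control the error of a centroid sketch. A limit on gaps keeps members close to their centroids. A limit on weights allows only a bounded number of centroids' worth of mass to cross a threshold from each scale. Neither conclusion depends on the length of the stream. For distributed histograms, the worst case is governed by the Strahler number, so sequential merging has a better worst case than balanced merging.

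Several questions remain. We do not know the optimal dependence on $s$ for the t-digest, and we have not proved a relative-error bound for its extreme quantiles. Our constants are not optimized, and floating-point rounding is not modeled. Finally, the proofs rely on the order of the real line, so they do not cover online agglomerative clustering in higher dimensions.

## Appendix A. Fusion Processes

### A.1 Proof of Lemma 5.1

The atom $A^j_k$ determines $A^j_i$ for all $i\le k$. Conditioning on $\mathcal F_k$ therefore only restricts each $a^j$ to the members of $A^j_k$. This proves (a).

Step $k+1$ undoes the operation at time $T-k$. That operation created one atom, and at most one path occupies it, because the $A^j$ have disjoint sets of members. If the operation was an insertion, this path dies. If it was a fusion, the path moves to one of the two parts. This proves (b).

Undoing an operation either deletes an atom or replaces it by two atoms at the same place in the list. The alive paths therefore keep their list order. Since the list is sorted at all times, (c) follows. ∎

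### A.2 Proof of Lemma 5.2

Write $v(A)$ for the variance of the position of a random member of $A$. Suppose $A$ is the fusion of $A'$ and $A''$, with gap $\delta$ and weight fractions $f$ and $1-f$. Then

$$
v(A)=f(1-f)\delta^2+fv(A')+(1-f)v(A'').\tag{4}
$$

Let $V$ be the largest value of $v$ over all atoms that ever occur. We may assume $V>g^2$. Then $V$ is attained by the fusion of some $A^1$ and $A^2$, with gap $\delta\le g<\sqrt V$.

**I. The two parts cannot both have variance near $V$.** Run the backward paths of $A^1$ and $A^2$ from the time just before their fusion, and put $D_k=X^2_k-X^1_k$. Let $\tau$ be the first step at which a path is dead or $D_k\ge\sqrt V$. By Lemma 5.1,

$$
0\le D_\tau\le\sqrt V+g,\qquad\mathbb ED_\tau=\delta .
$$

The two martingales never move at the same step, so they are orthogonal. Hence

$$
\sum_{j=1}^2\mathbb E(X^j_\tau-X^j_0)^2=\operatorname{Var}(D_\tau)\le(\sqrt V+g)\delta-\delta^2 .
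$$

A dead path occupies an inserted atom, for which $v=0$. Both paths can be alive at $\tau$ only if $D_\tau\ge\sqrt V$. By Markov's inequality, this has probability at most $\delta/\sqrt V$. Therefore

$$
\mathbb E\bigl[v(A^1_\tau)+v(A^2_\tau)\bigr]\le V+\delta\sqrt V .
$$

Lemma 5.1(a) gives $v(A^j)=\mathbb E(X^j_\tau-X^j_0)^2+\mathbb Ev(A^j_\tau)$. Adding the two bounds,

$$
v(A^1)+v(A^2)\le V+\delta(2\sqrt V+g)-\delta^2 .
$$

**II. The variance bound.** Let $f\in(0,\frac12]$ be the weight fraction of the lighter part. By (4),

$$
V\le f\delta^2+f\bigl(v(A^1)+v(A^2)\bigr)+(1-2f)V\le(1-f)V+f\delta(2\sqrt V+g).
$$

Subtracting $(1-f)V$ and dividing by $f$ gives $V\le2g\sqrt V+g^2$. Thus $\sqrt V\le(1+\sqrt2)g$.

**III. Exponential moments.** Put $\bar V=6g^2\ge V$. Let $\Sigma_A$ be the sum of the conditional variances of the jumps along the backward path of $A$. Fix $0\le\lambda<1/\bar V$ and put $\kappa=\lambda/(1-\lambda\bar V)$. We claim that

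$$
\mathbb Ee^{\lambda\Sigma_A}\le1+\kappa v(A)\le\frac1{1-\lambda\bar V}.
$$

This is clear for inserted atoms. For a fused atom, let $q=f(1-f)\delta^2$ be the variance of the first jump. By induction and (4),

$$
\mathbb Ee^{\lambda\Sigma_A}\le e^{\lambda q}\bigl(1+\kappa v(A)-\kappa q\bigr).
$$

Since $\kappa=\lambda(1+\kappa\bar V)\ge\lambda(1+\kappa v(A))$, the right side is at most $e^{\lambda q}(1-\lambda q)(1+\kappa v(A))\le1+\kappa v(A)$. This proves the claim.

Now let $|\theta|\le1/(7g)$. The jumps are at most $g$, and $e^y\le1+y+y^2$ for $|y|\le1$. Conditioning on one step at a time gives $\mathbb E\exp\bigl(2\theta(Z-x)-4\theta^2\Sigma_A\bigr)\le1$. By Cauchy–Schwarz,

$$
\mathbb Ee^{\theta(Z-x)}\le\bigl(\mathbb Ee^{4\theta^2\Sigma_A}\bigr)^{1/2}\le(1-24\theta^2g^2)^{-1/2}\le e^{24\theta^2g^2},
$$

where the last step uses $24\theta^2g^2\le\frac12$. ∎

### A.3 Proof of Lemma 5.3

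Translate so that $t=0$. For $0<y_1\le\dots\le y_r$, set $y_{r+1}=\infty$ and

$$
\varphi(y_1,\dots,y_r)=\sum_{j=1}^r\Bigl(1-\frac{y_j}{y_{j+1}}\Bigr),\qquad\varphi(\emptyset)=0 .
$$

Call a path *active* if it is alive and has not yet visited $(-\infty,0]$. Let $H_k$ be the number of paths that have visited $(-\infty,0]$ by step $k$. Define

$$
\Phi_k=H_k+\varphi(\text{positions of the active paths at step }k).
$$

We show that $\Phi$ is a supermartingale. By Lemma 5.1(b), it suffices to consider a change to one active path, at position $y$. Let $y_+\le\infty$ be the next active position, and let $y_-$ be the previous one, if it exists.

*The path dies.* If it is the first active path, a nonnegative term is removed. Otherwise $\Phi$ decreases by

$$
\Bigl(1-\frac{y_-}y\Bigr)+\Bigl(1-\frac y{y_+}\Bigr)-\Bigl(1-\frac{y_-}{y_+}\Bigr)=\Bigl(1-\frac{y_-}y\Bigr)\Bigl(1-\frac y{y_+}\Bigr)\ge0 .
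$$

*The path moves and is not the first active path.* Its new position $Y$ has conditional mean $y$. By Lemma 5.1(c), $0<y_-\le Y\le y_+$, so the path stays active. The terms involving it sum to $2-y_-/Y-Y/y_+$. This is concave in $Y>0$, so Jensen's inequality applies.

*The first active path moves.* Its contribution to $\Phi$ becomes $1-Y/y_+$ if $Y>0$, and $1$ if $Y\le0$. In both cases it is at most $1-Y/y_+$, whose conditional mean is the old contribution.

At step $T$ all paths are dead and $X^j_T=Z^j$. Thus $\sum_j\mathbb P(Z^j\le0)\le\mathbb E\Phi_T\le\varphi(x_1,\dots,x_m)$, which is the first inequality. The second follows from $1-r\le\ln(1/r)$. ∎

### A.4 Decomposing a Schedule

Regard each data point as a sketch of order zero.

**Lemma A.1.** The sketch at a node of order $s$ is the output of a single fusion process whose inserted atoms are the atoms of sketches of order at most $s-1$. The data of these sketches partition the data of the node.

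*Proof.* This is immediate for a leaf. Otherwise, the nodes of order $s$ in the subtree form a path, since none has two children of order $s$. Follow this path upward with one list. At each node, insert the atoms of its children off the path, and then perform that node's fusions. ∎

## Appendix B. The Streaming Histogram

### B.1 Upper Bounds

**Proof of the upper bounds in Theorem 5.4.** Take an atom at position $x$ in a sketch of order $s$. Let $Z$ be uniform over the data points that it represents. We claim that

$$
\mathbb E(Z-x)^2\le(1+\sqrt2)^2sg^2,\qquad\mathbb Ee^{\theta(Z-x)}\le e^{24s\theta^2g^2}\quad\text{for }|\theta|\le\frac1{7g}.\tag{5}
$$

This is trivial for $s=0$. For $s\ge1$, draw a random member in the process of Lemma A.1, at position $Y$. Then draw a uniform data point $Z$ of that member, so that $\mathbb E[Z\mid\text{member}]=Y$. Lemma 5.2 controls $Y-x$, and the induction hypothesis controls $Z-Y$ conditionally on the member. The variances add and the bounds on exponential moments multiply, which gives (5).

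Transporting every data point to its atom gives the $W_2$ bound. For general $p$, take $\theta=\min\{1,\sqrt{p/s}\}/(7g)$, so that $24s\theta^2g^2\le p/2$. Using $|y|^p\le(p/(e\theta))^pe^{\theta|y|}$, we obtain

$$
\|Z-x\|_p\le\frac p{e\theta}\bigl(2e^{p/2}\bigr)^{1/p}\le9g\max\{p,\sqrt{ps}\}.
$$

Finally, $g=R/K$ is a gap bound, and $W_p\le R$ always holds. ∎

**Proof of Remark 5.5.** Let $S$ be the union of the covering intervals and of those gaps between them that have length at most $\ell$. Then $S$ is covered by $2\lceil K/2\rceil-1\le K$ intervals of length $\ell$. It also contains the segment between any two of its points at distance at most $\ell$. If more than $K$ atoms lie in $S$, the closest pair is therefore within distance $\ell$, and its fusion lies in $S$. Induction over the fusions completes the proof. ∎

**Proof of the upper bound in Theorem 5.6.** Put $\sigma=7g\sqrt s$ and $\Lambda(t)=\sum_jw_je^{-|x_j-t|/\sigma}$. Apply (5) with $\theta=\pm1/\sigma$. By Markov's inequality, at most a fraction $2e^{-|x_j-t|/\sigma}$ of the data of atom $j$ lie on the other side of $t$. Hence $|\widehat N(t)-N(t)|\le2\Lambda(t)$.

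By (5), a uniform data point $Z$ of atom $j$ also satisfies $\mathbb E|Z-x_j|\le0.35\sigma$. Jensen's inequality then gives $\mathbb Ee^{-|Z-t|/\sigma}\ge0.7e^{-|x_j-t|/\sigma}$. Cover the line by intervals of length $g$ extending in both directions from $t$. This yields

$$
0.7\,\Lambda(t)\le\sum_{i=1}^ne^{-|z_i-t|/\sigma}\le2n\omega(g)\sum_{k\ge0}e^{-kg/\sigma}\le2n\omega(g)(1+7\sqrt s).
$$

Thus $\Lambda(t)\le23\sqrt s\,\omega(g)n$ for every $t$. Since $w_j\le\Lambda(x_j)$, we conclude that

$$
|\widetilde N-N|\le\tfrac52\sup_t\Lambda(t)\le60\sqrt s\,\omega(g)n.\qquad∎
$$

### B.2 Lower Bounds

Scale so that $R=1$, and put $h=1/(8K)$. The *fence* consists of the $K-1$ points $\frac12+2hj$ for $1\le j<K$. All other data lie in $[0,\frac12]$ and are called *free*. If a list contains the fence and two free atoms within distance $h$, then the histogram fuses the free atoms. Every shard not specified below holds a single fence point. The integer $\nu$ is large.

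**A drifting centroid.** Let $J=\min\{\lfloor p\rfloor,K\}$. One shard starts with the fence and $\nu$ copies of $0$. Each later point is placed at distance $h$ to the right of the current free atom, until that atom has weight $2^J\nu$. Its final position is

$$
h\sum_{w=\nu+1}^{2^J\nu}\frac1w\in[hJ/2,\,hJ],
$$

and all free data lie in $[0,h(J+1)]\subset[0,\frac12]$. The zeros have mass tending to $2^{-J}$, and the sketch has no mass below $hJ/2$. Therefore

$$
\liminf_{\nu\to\infty}W_p\ge2^{-J/p}hJ/2\ge hJ/4.\tag{6}
$$

**A collapsing random walk.** Consider the walk that starts at $\frac14$, has steps $\pm h/2$, and is absorbed at $\frac14\pm Kh/2$. Write $x^-$ and $x^+$ for the successors of a state $x$, with $x^\pm=x$ at an absorbing state.

Given a node of order at least $k$ and a state $x$, we fill the node's shards so that its histogram consists of the fence and one free atom of weight $2^k\nu$ at $x$. The data of this atom will have the law of $k$ steps of the walk from $x$.

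- For $k=1$, one shard holds the fence, then $\nu$ copies of $x^-$, then $\nu$ copies of $x^+$.
- For $k\ge2$, some node in the subtree has two children of order at least $k-1$. Fill these recursively for $x^-$ and $x^+$. Their free atoms have equal weights and fuse at $x$.

Apply this at the root with $k=s$ and $x=\frac14$. Let $S_s$ be a sum of $s$ independent random signs. As $\nu\to\infty$ the mass of the fence vanishes, so

$$
\liminf_{\nu\to\infty}W_p\ge\frac h2\,\bigl\|\min\{|S_s|,K\}\bigr\|_p .
$$

The Paley–Zygmund inequality and $\mathbb ES_l^4\le3l^2$ give $\mathbb P(S_l\ge\sqrt l/2)\ge3/32$ for all $l\ge1$. Suppose $p\le s$, and split the steps into $\lfloor p\rfloor$ blocks, each of length at least $s/(2\lfloor p\rfloor)$. Applying this bound to every block gives $\mathbb P(S_s\ge\sqrt{ps}/4)\ge(3/32)^p$. Hence

$$
\liminf_{\nu\to\infty}W_p\ge\frac{3h}{64}\min\{\sqrt{ps}/4,\,K\}.\tag{7}
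$$

Using (7) for $p\le s$ and (6) for $p>s$ completes the proof of Theorem 5.4. ∎

**Proof of the lower bound in Theorem 5.6.** Use the random-walk construction twice, once with steps $h/2$ and once with steps $h/4$. Since $s\le K$, absorption plays no role. In both inputs, append the same number of further copies of the fence to a shard that already contains it. For large $\nu$, choose this number so that the free data have mass $\beta\in[\omega_0\sqrt s/2,\,\omega_0\sqrt s]$. The two histograms are identical.

An interval of length $1/K=8h$ contains at most $17$ distinct free values, each of mass at most $\beta/\sqrt s\le\omega_0$. It contains at most five fence points, each of mass at most $2.5/K$ for large $\nu$. Thus $\omega(1/K)\le30\omega_0$.

By Chebyshev's inequality and symmetry, $\mathbb P(S_s\ge4\sqrt s)\le1/32$. Hence $\mathbb P(\sqrt s/2\le S_s<4\sqrt s)\ge1/16$, and some $a\in\{\sqrt s/2,\sqrt s,2\sqrt s\}$ has $\mathbb P(a\le S_s<2a)\ge1/48$. The masses that the two inputs give to $[\frac14+ha/2,\infty)$ therefore differ by at least $\beta/48\ge\sqrt s\,\omega_0/96$. ∎

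## Appendix C. The t-Digest

### C.1 Upper Bound

Put $u'=u/s$ and $\ell=1+\ln(R/u')$. Consider one process from Lemma A.1, with total weight $n'$. Let $N_{\rm in}$ and $N_{\rm out}$ be the cumulative weights of its inserted atoms and its final atoms. We claim that

$$
N_{\rm in}(t)\le N_{\rm out}(t+u')+\varepsilon n'\ell,\qquad N_{\rm out}(t)\le N_{\rm in}(t+u')+\varepsilon n'\ell.\tag{8}
$$

The first inequality is trivial if $t$ is below all the data. Otherwise, $N_{\rm in}(t)-N_{\rm out}(t+u')$ is at most the weight of members at or below $t$ that belong to final atoms above $t+u'$. Only atoms created by a fusion in this process contribute. By (1), each has weight at most $\varepsilon n'$. Their distances from $t$ lie in $[u',R]$, so Lemma 5.3 bounds their total contribution by $\varepsilon n'\ell$. The second inequality follows in the same way from the mirror image of Lemma 5.3 at the threshold $t+u'$.

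Now use induction on the order. The sketches inserted in Lemma A.1 have total weight $n'$, so their errors add in proportion to their weights. By (8), a node of order $k$ satisfies

$$
N(t-ku')-k\varepsilon n'\ell\le\widehat N(t)\le N(t+ku')+k\varepsilon n'\ell ,
$$

where the counts refer to that node. At the root this is (2). For integer data, apply (2) at $t+\frac12$ with $u<\frac12$, and let $u$ increase to $\frac12$. This gives (3). ∎

### C.2 Lower Bound

Let $L=\min\{\lfloor1/(30\varepsilon)\rfloor,\lfloor\log_4U\rfloor\}$ and $y_k=4^{L-k+1}$. Start with $n_0$ zeros, where $n_0$ is a multiple of $b$ and $w_0:=\varepsilon n_0\ge100b$.

We then run $L$ phases, each made of whole buffers and at most $3w_0$ points. Since $3w_0L\le n_0/10$, the weight limit stays in $[w_0,1.1w_0]$. Before phase $k$, the following invariant holds:

- There are exactly $k-1$ atoms with positive position. Each has position at least $y_k$, has weight at least $0.9w_0$, and contains at least $0.3w_0$ zeros.
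- If $k\ge2$, the rightmost atom at $0$ has weight more than $w_0-1$.

During the phase, let $P$ be the atom containing the initially rightmost atom at $0$. If $k\ge2$, let $A$ be the atom containing the initially leftmost positive atom. The invariant prevents $P$ from fusing with $A$, and it prevents the old positive atoms from fusing with each other.

**Step 1.** Feed zeros until a sweep leaves an atom $F$ of weight at least $0.3w_0$ that consists only of zeros from this phase.

Until then, the new zeros lie in $P$, in $A$, and in at most one atom between them. Indeed, an atom of weight below $0.3w_0$ has room for a whole buffer. The atoms $P$ and $A$ can absorb at most $1.1w_0$ and $0.2w_0$ zeros. Hence the step ends after at most $2w_0$ points, and $F$ has weight below $0.3w_0+b$.

The atom $F$ was opened when $P$ refused a point of unit weight, so $P$ has weight more than $w_0-1$. The position of $A$, if it exists, is still at least $(0.9/1.1)y_k>y_k/2$.

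**Step 2.** Feed between $0.6w_0$ and $0.6w_0+b$ copies of the integer $y_k/2$.

The atom $F$ is too heavy to fuse with $P$ or $A$. The new points lie directly to its right, and it absorbs all of them because its weight stays below $0.9w_0+2b\le w_0$. It ends with weight at least $0.9w_0$ and position at least $0.3y_k\ge y_{k+1}$. This restores the invariant.

After phase $L$, all positive atoms lie at or above $y_{L+1}=1$. Together they contain at least $0.3w_0L$ zeros. Since $n\le1.1n_0$,

$$
N(0)-\widehat N(\tfrac12)\ge0.3w_0L\ge\varepsilon nL/4.\qquad∎
$$

## Appendix D. Decision Trees

**Proof of Theorem 5.8.** Put $\eta=60\sqrt s\,\omega_*$. Apply Theorem 5.6 to each class histogram and to each pooled histogram. For all $i$ and $t$,

$$
\sum_y|\widetilde N_{i,y}(t)-N_{i,y}(t)|\le\eta n,\qquad|\widetilde N_i(t)-N_i(t)|\le\eta n .
$$

With $\pi=a/\|a\|_1$, the partial derivatives of $Q$ are $2\pi_y-\|\pi\|_2^2\in[-1,1]$. Thus $G$ is $(2/n)$-Lipschitz in $\ell_1$, and every estimated gain is within $2\eta$ of the true gain. The selected candidate is therefore within $4\eta$ of the best candidate.

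Let $(i,t^*)$ be an optimal split, and choose $1\le j<B$ with $|jn/B-N_i(t^*)|\le n/B$. Then $|N_i(t_{ij})-N_i(t^*)|\le n(\eta+1/B)$. All class counts are monotone in the threshold, so this also bounds the $\ell_1$ distance between the two vectors of class counts. The best candidate is therefore within $2\eta+2/B$ of optimal. The total loss is at most $6\eta+2/B$. ∎

**Proof of Corollary 5.9.** We use the relative Vapnik–Chervonenkis inequality [18]. For a class of sets with VC dimension $D$, with probability at least $1-\zeta$, every set $S$ in the class satisfies

$$
P_n(S)-P(S)\le2\sqrt{P_n(S)\,\frac{D\ln(2n+1)+\ln(4/\zeta)}n}.
$$

Axis-parallel boxes have VC dimension $2d$. Take a union bound over the classes, and put $\Gamma=2d\ln(2n+1)+\ln(4c/\zeta)$. Then every box $S$ and class $y$ satisfy

$$
nP_n(S\times\{y\})\le2nP(S\times\{y\})+4\Gamma .
$$

A leaf is a box $S\subset[0,1]^d$ with side lengths $\ell_i$ and $n_S$ examples. For this leaf, $g_i=\ell_i/K$ is a gap bound. (If $\ell_i=0$, let $g_i$ decrease to zero.) Restricting feature $i$ to an interval of length $g_i$ leaves a box of volume at most $\operatorname{vol}(S)/K$. Summing over the classes gives

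$$
n_S\,\omega_*\le2nM\operatorname{vol}(S)/K+4c\Gamma .
$$

A split of $S$ lowers the training impurity by $n_S/n$ times its gain. Apply Theorem 5.8 to each leaf and sum with these weights. The volumes sum to one, as do the weights. The total excess is therefore at most

$$
360\sqrt s\left(\frac{2M}K+\frac{4mc\Gamma}n\right)+\frac2B.\qquad∎
$$
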